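# Conclusive Identification with Unambiguous Quantum Tests: How Much Classical Assistance Can a Qudit Replace?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the conclusive identification task of Chattopadhyay et al., a receiver uses a noiseless side channel to certify that a symbol has crossed a noisy classical channel unchanged. Their quantum protocols certify an unchanged symbol with certainty. We let the receiver succeed with probability $p$, still without any false certificate, and ask how many classical messages a $d$-dimensional quantum side channel can then replace. No randomness or entanglement is shared, and the size of the channel alphabet is unrestricted. For $d\ge3$ and $0<p<1$, we show that the maximum lies between $(1+p^{-1/2})^{d-2}$ and $(1+p^{-1/2})^{d-1}$, up to factors polynomial in $d$ and $\ln(e/p)$. The base of its exponential growth is therefore exactly $1+p^{-1/2}$. This lower bound uses channels whose support need not be symmetric. For the symmetric channels of the original work and $d\ge4$, we show that the maximum is $p^{-(d-2)/2}$, up to a factor $e^{O(d)}\ln^2(e/p)$. In particular, for symmetric channels two qubits can replace $1/p$ classical messages and no more, up to logarithmic factors.

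## 1. Introduction

A noisy classical channel may have no zero-error capacity in Shannon's sense [2] and still be useful to a receiver who is allowed to abstain. Chattopadhyay et al. [1] formalized this as *conclusive identification*. The receiver must recognize an uncorrupted symbol, must never accept a corrupted one, and may use a noiseless side channel. For a channel $N$ with symmetric support graph $\mathtt S_N$, a classical side channel needs $\chi(\mathtt S_N)$ messages, whereas a quantum one of dimension equal to the orthogonal rank $\xi(\mathtt S_N)$ suffices. Their strongest example replaces $(2/1.99)^d$ classical messages by one $d$-dimensional quantum system.

The task was motivated by unambiguous state discrimination [3], in which a measurement may fail as long as it never gives a wrong answer. The quantum protocols of [1] do not use this freedom, since they accept an uncorrupted symbol with probability one. We determine how much further the quantum advantage goes when it is used.

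### Main Contributions

Let $p$ be the probability with which an uncorrupted symbol must be accepted. Lowering $p$ does not help a classical side channel (Proposition 1). Let $\beta(d,p)$ be the largest number of classical messages needed by a finite channel for which quantum dimension $d$ achieves probability $p$. Let $\beta_{\rm sym}(d,p)$ be the same maximum over channels with symmetric support. Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line.

✓ *The Exact Exponential Rate*

> For all $d\ge3$ and $0<p<1$,
> $$\frac{(1+p^{-1/2})^{d-2}}{55\,d^{5/2}\ln(e/p)}\ \le\ \beta(d,p)\ \le\ Cd^4\ln(e/p)\,(1+p^{-1/2})^{d-1}.$$

Thus $\beta(d,p)^{1/d}\to1+p^{-1/2}$ for each fixed $p<1$. At $p=1/4$ the base is $3$. Our upper bound also holds at $p=1$, where it shows that orthogonal representations cannot give a base above $2$.

✓ *The Exact Exponent for Symmetric Channels*

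> For all $d\ge4$ and $0<p<1$,
> $$\frac{c^d\,p^{-(d-2)/2}}{\ln^2(e/p)}\ \le\ \beta_{\rm sym}(d,p)\ \le\ Cd^3\ln(e/p)\,(1+p^{-1/2})^{d-2}.$$

For each fixed $d\ge4$, this determines $\beta_{\rm sym}$ up to logarithmic factors in $1/p$.

✓ *Channels That Are Useless on Their Own*

For $d\ge5$, both lower bounds are attained by channels whose zero-error capacity and unassisted conclusive identification index vanish, as in [1]. Our channels are finite, but they are obtained by compactness, and we give no bound on their alphabet size.

♣ *Organization*

Section 2 sets up the model, and Section 3 proves the upper bounds. Section 4 reduces the lower bounds to questions about measurable sets. Sections 5 and 6 answer these questions for general and symmetric channels, respectively.

♣ *Related Works*

At $p=1$, exponential separations go back to Buhrman, Cleve and Wigderson [4], who used the Frankl–Rödl theorem [5]. Cameron et al. [6] showed that they are at most exponential.

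If $p$ need only be positive, the least quantum dimension is a complex minrank [7]. This is a form of de Wolf's characterization of nondeterministic quantum communication [8]. Chawin and Haviv [9] showed that real minrank three allows unbounded chromatic number, so the mere unboundedness of the advantage as $p\to0$ follows from their work. Göös et al. [10] determined the randomized communication cost of point–line incidence in terms of the bit length of the coordinates. To our knowledge, the dependence on $p$ has not been determined before.

Replacing arbitrary colorings by measurable ones is the strategy of recent work on Euclidean distance graphs [11, 12], where Davies [12] obtains $\chi(\mathbb R^d)\ge(2+o(1))^d$. We follow that strategy and prove the version we need for the Heisenberg group. For the use of harmonic analysis on sets with a forbidden inner product, see [13]. Ibiapina et al. [14] recently proved the double-cap conjecture on the real sphere. Inequality (5) below is a weaker complex counterpart, and we do not claim that special case as new.

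## 2. Overview

A channel $N:X\to X$ on a finite alphabet, with transition probabilities $P(y|x)$, is *not-fully-corrupted* (NFC) if $P(x|x)>0$ for all $x$. It is *symmetric* (SNFC) if also $P(y|x)>0\iff P(x|y)>0$. In the *support graph* $\mathtt S_N$, distinct $x,y$ are adjacent if $P(y|x)>0$ or $P(x|y)>0$.

Alice sends $x$ through $N$ and a state $\rho_x$ through the side channel. Bob receives $y$, measures, and either declares that the input was $y$ or abstains. They share no randomness or entanglement.

**Definition 1** ($(d,p)$-Protocol). A $(d,p)$-protocol for $N$ consists of states $\rho_x$ and operators $0\le M_y\le I$ on $\mathbb C^d$ such that
$$\operatorname{tr}M_x\rho_x\ge p\quad\text{for all }x,\qquad \operatorname{tr}M_y\rho_x=0\quad\text{if }x\ne y\text{ and }P(y|x)>0.$$
It is *classical* if all these operators are diagonal.

For nonzero vectors $u,v$, define the *overlap* $T(u,v)=|\langle v,u\rangle|^2/(|u|^2|v|^2)$. Inner products are antilinear in the first argument.

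**Proposition 1.** *Let $N$ be NFC and $0<p\le1$.*

*(i) A $(d,p)$-protocol exists if and only if there are unit vectors $u_x,v_x\in\mathbb C^d$ with $T(u_x,v_x)\ge p$, and with $\langle v_y,u_x\rangle=0$ whenever $x\ne y$ and $P(y|x)>0$.*

*(ii) The least dimension of a classical protocol is $\chi(\mathtt S_N)$.*

*Proof.* Given a protocol, choose a unit eigenvector $u_x$ in the support of $\rho_x$ with $\langle u_x,M_xu_x\rangle\ge p$. Put $v_x=M_xu_x/|M_xu_x|$. Since $M_x^2\le M_x$, we have $T(u_x,v_x)\ge p$. If $\operatorname{tr}M_y\rho_x=0$, then $M_yu_x=0$, so $\langle v_y,u_x\rangle=0$. Conversely, let $\rho_x$ and $M_x$ be the projectors onto $u_x$ and $v_x$.

In a classical protocol, $u_x$ can be taken to be a basis vector. Then $v_x=u_x$, and $x\mapsto u_x$ is a proper coloring. Conversely, a proper coloring gives a classical protocol with $p=1$. ∎

**Definition 2** (Replaceable Assistance). The number $\beta(d,p)$ is the supremum of $\chi(\mathtt S_N)$ over NFC channels with a $(d,p)$-protocol. The number $\beta_{\rm sym}(d,p)$ is the supremum over such SNFC channels.

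**Definition 3** (Channels of a Family). Let $\mathcal F=\{(u_x,v_x)\}_{x\in X}$ be a finite family of pairs in $\mathbb C^d$, each of overlap at least $p$. We write $N_{\mathcal F}$ for any channel in which, for $x\neq y$, we have $P(y|x)>0$ exactly when $\langle v_y,u_x\rangle=0$, and in which $P(x|x)>0$. The channel $N^{\rm sym}_{\mathcal F}$ is defined in the same way, using the condition $\langle v_y,u_x\rangle=\langle v_x,u_y\rangle=0$.

Both channels have a $(d,p)$-protocol. The two support graphs also make sense for infinite families. By the de Bruijn–Erdős theorem [15], a graph is $k$-colorable if all its finite subgraphs are. Hence we may use infinite families to bound $\beta$ and $\beta_{\rm sym}$ from below.

## 3. Classical Simulation of Quantum Assistance

**Theorem 1.** *For $d\ge2$ and $0<p\le1$,*
$$\beta_{\rm sym}(d,p)\le Cd^3\ln(e/p)\,(1+p^{-1/2})^{d-2},\qquad \beta(d,p)\le Cd^4\ln(e/p)\,(1+p^{-1/2})^{d-1}.$$

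*Proof.* Take vectors as in Proposition 1. For a unit vector $w$, put
$$I_w=\{x:|\langle w,u_x\rangle|^2+|\langle w,v_x\rangle|^2>1\},\qquad J_w=\{x:|\langle w,u_x\rangle|^2>\tfrac12,\ |\langle w,v_x\rangle|^2>\tfrac12\}.$$
By Bessel's inequality, $J_w$ is independent in $\mathtt S_N$. If $N$ is symmetric, adjacent $x,y$ satisfy both $u_x\perp v_y$ and $u_y\perp v_x$. Their four squared inner products with $w$ then sum to at most $2$, so $I_w$ is independent.

Fix $x$ and choose $w$ uniformly at random. After a change of phase, $s=\langle v_x,u_x\rangle\ge\sqrt p$. In a suitable orthonormal basis, $u_x$ and $v_x$ are $\sqrt{(1+s)/2}\,e_1\pm\sqrt{(1-s)/2}\,e_2$. Their squared inner products with $w$ are
$$\frac{1+Y}2\pm\sqrt{1-s^2}\,\operatorname{Re}(\bar w_1w_2),\qquad Y=(1+s)|w_1|^2+(1-s)|w_2|^2-1 .$$
The vector $(|w_j|^2)_j$ is uniform on a simplex. For $0\le\delta<s$, the event $Y>\delta$ cuts off one corner, so
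$$\Pr[Y>\delta]=\frac{(s-\delta)^{d-1}}{2s(1+s)^{d-2}}.$$
Taking $\delta=0$ gives $\Pr[x\in I_w]\ge\frac12(1+p^{-1/2})^{2-d}$.

The argument $\vartheta$ of $\bar w_1w_2$ is uniform and independent of $Y$. We have $x\in J_w$ if $Y>s/d$ and $|\cos\vartheta|\le s/d$. Hence $\Pr[x\in J_w]\ge(e\pi d)^{-1}(1+p^{-1/2})^{1-d}$.

We now use the $\epsilon$-net theorem [16]: if a finite family of events has VC dimension at most $V$, and each event has probability at least $\eta$, then some set of $O(V\eta^{-1}\ln(2/\eta))$ points meets every event. Our events are intersections of at most two half-spaces in the variable $ww^*\in\mathbb R^{d^2}$, so $V=O(d^2)$. In both cases $\ln(2/\eta)=O(d\ln(e/p))$. The resulting independent sets cover $X$. ∎

## 4. From Finite Channels to Measurable Sets

Put $m=d-2$ and $a\cdot b=\sum_ja_jb_j$. Let $\mathsf H=\mathbb C^m\times\mathbb C^m\times\mathbb C$ be the Heisenberg group, with identity $0$ and product
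$$(a,b,t)(a',b',t')=(a+a',\,b+b',\,t+t'+a\cdot b').$$
Lebesgue measure $|\cdot|$ is invariant under translations on both sides and under inversion. Let $\mathsf Q$ be the countable dense subgroup with coordinates in $\mathbb Q(i)$, and let $Z$ be its center. Write $t(g)$ for the last coordinate of $g$.

To $g=(a,b,t)$ and $\varepsilon\ge0$ we attach two vectors of $\mathbb C^d$:
$$u(g)=(t,b,1),\qquad v_\varepsilon(g)=\overline{(1,\,-a,\,a\cdot b-t-\varepsilon)}.$$
They satisfy
$$\langle v_\varepsilon(g),u(g')\rangle=t(g^{-1}g')-\varepsilon.\tag{1}$$
The relevant orthogonality relations are therefore described by the sets
$$\Sigma_1=\{g:t(g)=0\},\qquad\Sigma_2=\{g:t(g)=t(g^{-1})=\varepsilon\}=\{t=\varepsilon,\ a\cdot b=2\varepsilon\}.$$
In this section, $\Sigma$ is either $\Sigma_1$ with $m\ge1$, or $\Sigma_2$ with $m\ge2$ and rational $\varepsilon>0$. In both cases $\Sigma\cap\mathsf Q$ is dense in $\Sigma$.

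### 4.1. Continuous Vectors

Let $U$ be a unitary representation of $\mathsf Q$, not assumed continuous. For a subgroup $L$, call a vector $f$ *$L$-continuous* if $U(g)f\to f$ as $g\to0$ in $L$, in the Euclidean topology. Let $E_L$ be the orthogonal projection onto the closed subspace of these vectors, and put $E=E_{\mathsf Q}$. The next lemma is a standard averaging argument (compare [17]).

**Lemma 1.** *For every neighborhood $V$ of $0$, the vector $E_Lf$ lies in the closed convex hull $K_V$ of $\{U(g)f:g\in L\cap V\}$.*

*Proof.* Let $f_V$ be the shortest vector of $K_V$, and let $R=\sup_V\|f_V\|$. Every $f'\in K_V$ with $\|f'\|\le R$ satisfies $\|f'-f_V\|^2\le R^2-\|f_V\|^2$. Hence, as $V$ shrinks, $f_V$ converges to a vector $f_0\in\bigcap_VK_V$ of norm $R$.

For $g\in L$ close enough to $0$, the vector $U(g)f_0$ also lies in $K_V$ and has norm $R$. The same inequality therefore shows that $f_0$ is $L$-continuous.

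If $f''$ is $L$-continuous, then $\langle U(g)f,f''\rangle\to\langle f,f''\rangle$ as $g\to0$ in $L$. Thus $\langle f_0,f''\rangle=\langle f,f''\rangle$, and $f_0=E_Lf$. ∎

**Lemma 2.** *If $\langle U(\sigma)f,f'\rangle=0$ for all $\sigma\in\Sigma\cap\mathsf Q$, then $\langle U(\sigma)Ef,Ef'\rangle=0$ for all $\sigma\in\Sigma\cap\mathsf Q$.*

*Proof.* A *line* is a subgroup $\{(sa,sb,st):s\in\mathbb Q(i)\}$ of $\mathsf Q$ with $a\cdot b=0$ and nonzero *direction* $(a,b)$. Two lines are *transverse* if their directions satisfy $a\cdot b'\ne a'\cdot b$. We need two facts.

**(a)** For a line $L$, the subgroups $Z$ and $LZ$ are normal. Hence $E_Z$ and $E_{LZ}=E_LE_Z$ commute with $U(\mathsf Q)$, and so with every $E_{L'}$. If the directions of $L_1,\dots,L_{2m}$ form a basis, then $\prod_jE_{L_jZ}=E$. Indeed, each small element of $\mathsf Q$ is a product of small elements of the $L_j$ and of $Z$.

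**(b)** If $L,L'$ are transverse, then $E_{L'}E_L(I-E_Z)=0$.

To prove (b), let $\psi$ be $L$-continuous with $E_Z\psi=0$, and fix $h\in L'\setminus\{0\}$. The map $g\mapsto z=ghg^{-1}h^{-1}$ is a homeomorphism from $L$ onto $Z$. As $z\to0$,
$$\langle U(h)\psi,\psi\rangle=\langle U(z)U(h)U(g)\psi,U(g)\psi\rangle=\langle U(z)U(h)\psi,\psi\rangle+o(1).$$
Lemma 1 for $Z$ gives $\langle U(h)\psi,\psi\rangle=\langle E_ZU(h)\psi,\psi\rangle=0$. So the vectors $U(h)\psi$, $h\in L'$, are pairwise orthogonal. They tend weakly to zero along any sequence of distinct $h\to0$. Hence $\psi$ is orthogonal to every $L'$-continuous vector, which proves (b).

**Case 1** ($\Sigma=\Sigma_1$). Let $\mathsf A$ and $\mathsf B$ be the subgroups $\{(a,0,0)\}$ and $\{(0,b,0)\}$ of $\mathsf Q$. Then $\Sigma_1\cap\mathsf Q=\mathsf B\mathsf A$. The two subgroups contain transverse lines, so $E_{\mathsf B}E_{\mathsf A}(I-E_Z)=0$ by (b). As in (a), $E_{\mathsf B}E_{\mathsf A}E_Z=E$. Thus $E_{\mathsf B}E_{\mathsf A}=E$.

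By hypothesis, $U(\mathsf A)f$ is orthogonal to $U(\mathsf B)f'$. For $g\in\mathsf A$ and $h\in\mathsf B$, Lemma 1 now gives
$$0=\langle E_{\mathsf A}U(g)f,\,E_{\mathsf B}U(h^{-1})f'\rangle=\langle U(hg)Ef,Ef'\rangle.$$

**Case 2** ($\Sigma=\Sigma_2$). Let $q(a,b)=a\cdot b$, and fix $\sigma=(a,b,\varepsilon)\in\Sigma_2\cap\mathsf Q$. Suppose $w=(a',b')\neq0$ has entries in $\mathbb Q(i)$, is $q$-isotropic, and is $q$-orthogonal to $(a,b)$. Then the line $L$ through $(a',b',-a\cdot b')$ satisfies $\sigma L\subset\Sigma_2$. Such a $w$ exists because $m\ge2$: take $b'=0$ and $a'\cdot b=0$.

The group $SO(q)$ is connected and acts irreducibly on $\mathbb C^{2m}$. For each hyperplane, the set of $\theta\in SO(q)$ with $\theta w$ outside it is therefore open and dense. By the Cayley transform, elements with entries in $\mathbb Q(i)$ are dense near the identity. So we can choose such elements $\theta_j$, tending to the identity, with each $\theta_jw$ avoiding any prescribed finite set of hyperplanes.

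Apply $\theta_j$ to both $(a,b)$ and $w$. Choosing the $\theta_j$ inductively, we obtain points $\sigma_j\to\sigma$ and lines $L_j$ with $\sigma_jL_j\subset\Sigma_2\cap\mathsf Q$, such that the lines are pairwise transverse and any $2m$ of their directions form a basis.

On the range of $I-E_Z$, the projections $E_{L_j}$ are mutually orthogonal by (b). On the range of $E_Z-E$, they commute and any $2m$ of them have product zero, by (a). Hence
$$\sum_j\|(E_{L_j}-E)f\|^2\le2m\|f\|^2,$$
so $E_{L_j}f\to Ef$. Lemma 1 gives $\langle U(\sigma_j)E_{L_j}f,f'\rangle=0$. Let $j\to\infty$ and use the continuity of $Ef$. ∎

### 4.2. Measurable Models of a Coloring

**Lemma 3.** *Let $C_1,\dots,C_k$ partition $\mathsf Q$. There are $\sigma$-compact sets $C_i^*\subset\overline{C_i}$ that cover almost all of $\mathsf H$ and satisfy*
$$C_i\Sigma\cap C_j=\emptyset\ \Longrightarrow\ C_i^*\Sigma\cap C_j^*=\emptyset.$$

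*Proof.* Call $(i,j)$ *forbidden* if $C_i\Sigma\cap C_j=\emptyset$, and let $\kappa:\mathsf Q\to[k]$ be the coloring. The group $\mathsf Q$ acts on the right on $\Xi=\mathsf H\times[k]^{\mathsf Q}$ by $(g,\omega)h=(gh,\omega(h\,\cdot))$.

Let $\mathsf Q_n$ be the subgroup with $a,b\in(n!)^{-1}\mathbb Z[i]^m$ and $t\in(n!)^{-2}\mathbb Z[i]$. For each $g\in\mathsf Q_n$, place a mass equal to the covolume of $\mathsf Q_n$ at the point $(g,\kappa(g\,\cdot))$. This measure is $\mathsf Q_n$-invariant. As $n\to\infty$, a subsequence converges vaguely to a $\mathsf Q$-invariant Radon measure $\mu$, which projects to Lebesgue measure on $\mathsf H$.

Two properties hold $\mu$-almost everywhere, because each fails only on an open set containing none of the masses. First, $\omega(0)=i$ implies $g\in\overline{C_i}$. Second, $(\omega(0),\omega(\sigma))$ is not forbidden for any $\sigma\in\Sigma\cap\mathsf Q$.

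Let $(U(h)f)(\xi)=f(\xi h)$ on $L^2(\mu)$. Square-integrable functions of $g$ alone are continuous vectors. Fix a strictly positive $\phi\in L^2(\mathsf H)$ and put $f_i=\phi(g)\mathbf 1[\omega(0)=i]$.

On continuous vectors, $U$ extends to a strongly continuous representation of $\mathsf H$. Let $\Psi_i(h,\xi)$ be a jointly measurable version of $U(h)Ef_i$. It is nonnegative by Lemma 1. For each $h$, the following hold for almost every $\xi=(g,\omega)$.

1. $\sum_i\Psi_i(h,\xi)=\phi(gh)>0$, since $\sum_if_i=\phi$.
2. $\Psi_i(h,\xi)=0$ if $gh\notin\overline{C_i}$. Indeed, $\langle Ef_i,\psi\rangle=\langle f_i,\psi\rangle=0$ for every $\psi\in L^2(\mathsf H)$ that vanishes on $\overline{C_i}$.
3. $\Psi_i(h,\xi)\Psi_j(h\sigma,\xi)=0$ for forbidden $(i,j)$ and $\sigma\in\Sigma\cap\mathsf Q$, by Lemma 2 and nonnegativity.

By Fubini's theorem, we can fix $\xi=(g,\omega)$ for which all three hold for almost every $h$. Put $D_i=\{gh:\Psi_i(h,\xi)>0\}$. For forbidden $(i,j)$, the set $D_i\sigma\cap D_j$ is null for $\sigma\in\Sigma\cap\mathsf Q$. By continuity of translation in $L^1_{\rm loc}$, it is null for every $\sigma\in\Sigma$.

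Let $C_i^*$ be a $\sigma$-compact subset, of full measure, of the set of Lebesgue density points of $D_i$. These sets cover almost all of $\mathsf H$ by property 1, and $C_i^*\subset\overline{C_i}$ by property 2. Right translations are invertible affine maps, so they preserve density points. A point of $C_i^*\sigma\cap C_j^*$ would thus be a density point of both $D_i\sigma$ and $D_j$. This is impossible for forbidden $(i,j)$ and $\sigma\in\Sigma$. ∎

## 5. Quantum Advantage for General Channels

**Question 1.** Is the base $1+p^{-1/2}$ in Theorem 1 the right one?

To show that it is, we bound how often two sets with no orthogonal pair can come close to having one. Give $\mathbb{CP}^{d-1}$ its invariant probability measure. The overlap $T$ of two independent random rays has density $(d-1)(1-T)^{d-2}$. Put
$$\Pi(z)=\prod_{j=1}^{d-1}\bigl(z+|j-d/2|\bigr),\qquad b_d=\binom{d-1}{\lfloor(d-1)/2\rfloor}\ge\frac{2^{d-1}}d .$$

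**Lemma 4.** *Let $A,B\subset\mathbb{CP}^{d-1}$ be $\sigma$-compact, with $T>0$ on $A\times B$. For every $z>0$,*
$$\iint_{A\times B}T^{\,z-d/2}\ \le\ \frac{(d-1)!}{b_d\,\Pi(z)}.$$

*Proof.* By monotone convergence, we may assume that $A$ and $B$ are compact. Then $T$ is bounded away from zero on $A\times B$, so $\Phi(\alpha)=\iint_{A\times B}T^{-\alpha}$ is an entire function.

Decompose $L^2(\mathbb{CP}^{d-1})=\bigoplus_{n\ge0}V_n$ into spherical harmonics. The zonal function of $V_n$, normalized to be $1$ at $T=1$, is the Jacobi polynomial
$$\frac{(-1)^n}{(d-1)_n}(1-T)^{2-d}\frac{d^n}{dT^n}\bigl[T^n(1-T)^{n+d-2}\bigr],$$
where $(x)_n$ is the rising factorial. Integrate it against $T^{-\alpha}$ and the density of $T$, by parts $n$ times. This shows that, for $\operatorname{Re}\alpha<1$, the kernel $T^{-\alpha}$ acts on $V_n$ with the well-known eigenvalue [18]
$$\frac{(d-1)!}{\prod_{j=1}^{d-1}(j-\alpha)}\cdot\frac{(-1)^n(\alpha)_n}{(d-\alpha)_n}.\tag{2}$$

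Let $c_n$ be the inner product of the $V_n$-components of $\mathbf 1_A$ and $\mathbf 1_B$. Then $\sum_n|c_n|\le\sqrt{|A||B|}$, and (2) gives
$$\Phi(\alpha)\,\frac{\prod_{j=1}^{d-1}(j-\alpha)}{(d-1)!}=\sum_nc_n\frac{(-1)^n(\alpha)_n}{(d-\alpha)_n}.\tag{3}$$
On the half-plane $\operatorname{Re}\alpha<d/2$, we have $|\alpha+j|\le|d-\alpha+j|$ for all $j\ge0$. The right side of (3) is therefore holomorphic there and bounded by $\sqrt{|A||B|}$. The identity (3) extends to this half-plane.

Because $\Phi$ has no poles, this bounded function vanishes at each integer $j$ with $1\le j<d/2$. By the Schwarz lemma, dividing it by the Blaschke factors $(j-\alpha)/(d-j-\alpha)$ preserves the bound. At $\alpha=d/2-z$, we obtain
$$\Phi(d/2-z)\le\sqrt{|A||B|}\;\frac{(d-1)!}{\Pi(z)}.\tag{4}$$
Finally, take $z=d/2$ in (4). Since $\Phi(0)=|A||B|$ and $\Pi(d/2)=(d-1)!\,b_d$, we get
$$\sqrt{|A||B|}\le1/b_d.\tag{5}$$
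Substituting (5) into (4) proves the lemma. ∎

**Theorem 2.** *For $d\ge3$ and $0<p<1$,*
$$\beta(d,p)\ge\frac{(1+p^{-1/2})^{d-2}}{55\,d^{5/2}\ln(e/p)}.$$

*Proof.* Let $\mathcal F$ consist of all pairs $(u(g'),v_0(g))$ with $g,g'\in\mathsf Q$ and overlap greater than $p$. Let $k\le\beta(d,p)$ be the chromatic number of the support graph of $N_{\mathcal F}$, and fix a proper $k$-coloring. Let $A_i$ and $B_i$ be the sets of first and second vectors of the pairs of color $i$. No vector of $A_i$ is orthogonal to a vector of $B_i$.

**Step 1** (a measurable cover). Partition $\mathsf Q$ according to the two index sets
$$\mathcal I(g)=\{i:u(g)\in A_i\},\qquad\mathcal J(g)=\{i:v_0(g)\in B_i\}.$$
By (1), if $\mathcal J(g)\cap\mathcal I(g')\neq\emptyset$, then $g^{-1}g'\notin\Sigma_1$. Apply Lemma 3 with $\Sigma_1$.

Let $A_i^*$ be the set of rays $[u(g)]$, where $g$ ranges over the starred classes with $i\in\mathcal I$. Define $B_i^*$ in the same way from $v_0$ and $\mathcal J$. These sets are $\sigma$-compact, and $T>0$ on $A_i^*\times B_i^*$.

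By Fubini's theorem, almost every ray is $[u(g')]$ for some $g'$ in a starred class, and almost every ray is $[v_0(g)]$ for some such $g$. Suppose that two such rays have overlap greater than $p$. Approximate $g$ and $g'$ by points of the corresponding unstarred classes. Close approximants give a member of $\mathcal F$, of some color $i$, and the two rays then lie in $A_i^*$ and $B_i^*$.

Thus the $k$ sets $A_i^*\times B_i^*$ cover almost all of $\{T>p\}$. By Lemma 4, for every $z>0$,
$$k\ \ge\ \frac{b_d\,\Pi(z)}{(m+1)!}\,J(z),\qquad J(z)=(m+1)\int_p^1T^{\,z-1-m/2}(1-T)^m\,dT.\tag{6}$$

**Step 2** (the choice of $z$). Put
$$r=\sqrt p,\qquad z_0=\frac{mr}{2(1-r)},\qquad\zeta=\frac1{\ln(e/p)},\qquad z=z_0+\zeta.$$
Comparing $\ln\Pi(z)$ with an integral gives
$$\Pi(z)\ge z\exp\Bigl(2\int_0^{m/2}\ln(z_0+s)\,ds\Bigr)=z\,p^{-z_0}\Bigl(\frac m{2e(1-r)}\Bigr)^m.$$
In $J(z)$, keep only the range $p\le T\le p\bigl(1+\frac{1-p}{m+1}\bigr)$. There
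$$T^z\ge p^{z_0}/e,\qquad T^{-1-m/2}\ge p^{-1-m/2}/e,\qquad(1-T)^m\ge(1-p)^m/e.$$
Hence $J(z)\ge e^{-3}(1-p)^{m+1}p^{z_0-m/2}$.

We also have $z(1-p)\ge\zeta/2$. This follows from $z\ge\zeta$ when $p\le\frac12$, and from $z\ge z_0$ otherwise. Substitute these bounds into (6), together with $m!\le e\sqrt m\,(m/e)^m$ and $b_d\ge2^{m+1}/(m+2)$. The result is
$$k\ge\frac{\zeta\,(1+1/r)^m}{e^4\sqrt m\,(m+1)(m+2)},$$
which implies the theorem. ∎

## 6. Quantum Advantage for Symmetric Channels

An edge of a symmetric support graph imposes two orthogonality conditions at once, so Lemma 4 no longer applies.

**Question 2.** Can an SNFC channel still require about $p^{-(d-2)/2}$ classical messages?

We show that it can, by estimating one weighted count of pairs in two ways. Assume $m\ge2$, and write $\mathbf e(z)=\exp(2\pi i\operatorname{Re}z)$. Put
$$D=\{(a,b,t):|a|,|b|,|t|\le1\},\qquad W(a,b)=(|a||b|)^{2-m}e^{-m|a|^2-m|b|^2}.$$
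Define a measure $K$ on $\mathsf H$ by
$$\int\psi\,dK=\int_{\mathbb C^m}\frac{da}{|a|^2}\int_{\{b\,:\,a\cdot b=0\}}\psi(a,b,0)\,W(a,b)\,db .$$
In polar coordinates, its total mass is
$$\|K\|=\frac{\pi^{2m-1}\,\Gamma(m/2)^2}{m^m\,\Gamma(m)\,\Gamma(m-1)}\ge\frac{c^m}{(m!)^2}.$$
Under $K/\|K\|$, the variables $|a|^2$ and $|b|^2$ are independent with mean $\frac12$. Markov's inequality gives $K(D)\ge\|K\|/4$.

For compact $S\subset D$, let $\varphi_S(h)=\int\mathbf 1_S(g)\mathbf 1_S(gh)\,dg$. This function is continuous and is supported in $S^{-1}S$.

### 6.1. Every Set Has a Large Count

**Lemma 5.** *For compact $S\subset D$,*
$$\int\varphi_S\,dK\ge\frac{c^m|S|^2}{(m!)^2|D|}.$$

*Proof.* We first show that the operator $(\mathcal Kf)(g)=\int f(gh)\,dK(h)$ is positive semidefinite on $L^2(\mathsf H)$. For $0<l<m/2$, replace the factor $(|a||b|)^{2-m}$ in $W$ by $|a|^{2-2l}|b|^{2-2(m-l)}$. The resulting measures converge to $K$ in total variation as $l\uparrow m/2$, so it suffices to treat them.

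Write the argument of $f$ as $(q,b',t')$, and take the Fourier transform in $(b',t')$. At frequency $(\xi,\tau)$, right translation by $(a,b,0)$ acts on functions of $q\in\mathbb C^m$ as
$$\psi(q)\longmapsto\mathbf e\bigl((\xi+\tau q)\cdot b\bigr)\,\psi(q+a).$$
We may assume $\tau\ne0$ and, after translating $q$, that $\xi=0$. With $a=q'-q$, our operator then has the kernel
$$|a|^{-2l}e^{-m|a|^2}\int_{a\cdot b=0}|b|^{2-2(m-l)}e^{-m|b|^2}\,\mathbf e(\tau q\cdot b)\,db.\tag{7}$$

On $\{a\cdot b=0\}\cong\mathbb R^{2m-2}$, the Fourier transform of $|b|^{2-2(m-l)}$ is a positive multiple of the Riesz kernel $|\cdot|^{-2l}$. On this subspace, the functional $b\mapsto q\cdot b$ has norm $|q\wedge a|/|a|$. Let $\eta$ be a Gaussian vector with $\mathbb E\,\mathbf e(\tau\eta\cdot b)=e^{-m|b|^2}$. It follows that (7) is a positive multiple of
$$e^{-m|q-q'|^2}\;\mathbb E\,\bigl|(q+\eta)\wedge(q'+\eta)\bigr|^{-2l}.$$

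The Gaussian factor is a positive semidefinite kernel. So is every term of the binomial series
$$|q\wedge q'|^{-2l}=\bigl(|q|^2|q'|^2-|\langle q,q'\rangle|^2\bigr)^{-l}=\sum_{n\ge0}\frac{(l)_n}{n!}\,\frac{|\langle q,q'\rangle|^{2n}}{(|q||q'|)^{2n+2l}}.$$
All terms are pointwise nonnegative, and (7) is symmetric with bounded row integrals. We may therefore integrate term by term. The Schur product theorem proves positivity.

Now let $D'=\{|a|,|b|\le2,\ |t|\le3\}$. It contains $DD$ and has volume $9\cdot16^m|D|$. The Cauchy–Schwarz inequality for $\mathcal K$ gives
$$\int\varphi_S\,dK=\langle\mathbf 1_S,\mathcal K\mathbf 1_S\rangle\ge\frac{\langle\mathbf 1_S,\mathcal K\mathbf 1_{D'}\rangle^2}{\langle\mathbf 1_{D'},\mathcal K\mathbf 1_{D'}\rangle}\ge\frac{(|S|\,K(D))^2}{\|K\|\,|D'|}\ge\frac{\|K\|\,|S|^2}{16\,|D'|}.\qquad∎$$

### 6.2. An Independent Set Has a Small Count

**Lemma 6.** *Let $0<\varepsilon<1/e$, and let $S\subset D$ be compact with $S\Sigma_2\cap S=\emptyset$. Then*
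$$\int\varphi_S\,dK\le\frac{(C\varepsilon)^m\ln^2(1/\varepsilon)}{(m!)^2}\,|S|.$$

*Proof.* Let $\nu$ be the image of the measure $\varphi_SW\,dh$ under the map $h\mapsto(t(h),t(h^{-1}))\in\mathbb C^2$. The compact set $S^{-1}S$ misses $\Sigma_2$, so $\nu$ vanishes on a neighborhood of $(\varepsilon,\varepsilon)$. We show that $\nu$ has a density with almost $m$ derivatives, and then apply Taylor's formula.

**Step 1** (Gaussian weights). Define $\nu_\lambda$ like $\nu$, with $W$ replaced by $e^{-\lambda_1|a|^2-\lambda_2|b|^2}$. Put
$$\ell=\sqrt{\lambda_1\lambda_2},\qquad R_j=\max(\ell,|\tau_j|),\qquad f_\tau(a,b)=\int\mathbf 1_S(a,b,t)\,\mathbf e(\tau t)\,dt .$$
We claim that the Fourier transform of $\nu_\lambda$ satisfies
$$|\widehat{\nu_\lambda}(\tau_1,\tau_2)|\le C^m\,\|f_{\tau_1-\tau_2}\|_2^2\,(R_1R_2)^{-m}.\tag{8}$$

Substitute $h=g^{-1}g'$ and integrate out $t$ and $t'$. This gives
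$$\widehat{\nu_\lambda}=\iint F_1(a,b)\,F_2(a',b')\,e^{-\lambda_1|a-a'|^2-\lambda_2|b-b'|^2}\,\mathbf e(-\tau_1a\cdot b'-\tau_2a'\cdot b),$$
where $|F_1|=|F_2|=|f_{\tau_1-\tau_2}|$. For $z=(z_1,z_2)\in\mathbb C^{2m}$, let $G_z(a,b)=e^{-\lambda_1|a-z_1|^2-\lambda_2|b-z_2|^2}$. The Gaussian factor above equals
$$(4\ell/\pi)^{2m}\int G_z(a,b)^2\,G_z(a',b')^2\,dz.$$

For fixed $z$, the kernel $G_z(a,b)G_z(a',b')\,\mathbf e(-\tau_1a\cdot b'-\tau_2a'\cdot b)$ is a tensor product of two kernels, one in $(a,b')$ and one in $(a',b)$. The $j$th factor has operator norm at most $|\tau_j|^{-m}$, by Plancherel's theorem. Its norm is also at most its Hilbert–Schmidt norm, $(\pi/2\ell)^m$. Apply these bounds to $G_zF_1$ and $G_zF_2$. Since $(4\ell/\pi)^{2m}\int\|G_zF_j\|_2^2\,dz=4^m\|F_j\|_2^2$, integrating over $z$ proves (8).

**Step 2** (smoothness). Put $\gamma=1/\ln(1/\varepsilon)\in(0,1)$ and $|\tau|=\max_j|\tau_j|$. We have
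$$|\tau|^{m-\gamma}(R_1R_2)^{-m}\le R_1^{-m-\gamma}+R_2^{-m-\gamma},\qquad\int_{\mathbb C}\|f_s\|_2^2\,ds=|S|.$$
Integrate (8) in the variables $(\tau_1-\tau_2,\tau_j)$ to obtain
$$\int|\widehat{\nu_\lambda}|\,|\tau|^{m-\gamma}\,d\tau\le C^m|S|\Bigl(1+\frac1{m-2+\gamma}\Bigr)(\lambda_1\lambda_2)^{(2-m-\gamma)/2}.\tag{9}$$

For $m=2$, the weight $W$ is itself Gaussian. For $m\ge3$, use the following identity for both $a$ and $b$:
$$|a|^{2-m}e^{-m|a|^2}=\frac1{\Gamma(m/2-1)}\int_m^\infty(\lambda-m)^{m/2-2}e^{-\lambda|a|^2}\,d\lambda .$$
Each of the two resulting integrals over $\lambda_j$ is a beta integral:
$$\int_m^\infty(\lambda-m)^{m/2-2}\lambda^{(2-m-\gamma)/2}\,d\lambda=m^{-\gamma/2}B\Bigl(\frac m2-1,\frac\gamma2\Bigr)\le\frac C\gamma .$$
Also $\Gamma(m/2-1)^{-2}\le C^m/m!$. In both cases, (9) gives
$$\int|\widehat\nu|\,|\tau|^{m-\gamma}\,d\tau\le\frac{C^m|S|}{\gamma^2\,m!}.\tag{10}$$

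**Step 3** (Taylor's formula). By (10), $\nu$ has a density $F$ of class $C^{m-1}$. Since $F$ vanishes near $(\varepsilon,\varepsilon)$, its derivatives vanish there too. In the Fourier inversion formula for $F(0,0)$, we may therefore subtract the Taylor polynomial of degree $m-1$ at $(\varepsilon,\varepsilon)$. Use
$$\Bigl|e^{i\vartheta}-\sum_{j<m}\frac{(i\vartheta)^j}{j!}\Bigr|\le\frac{2|\vartheta|^{m-\gamma}}{(m-1)!},\qquad\vartheta=2\pi\varepsilon\operatorname{Re}(\tau_1+\tau_2).$$
Together with (10) and $\varepsilon^{-\gamma}=e$, this gives
$$F(0,0)\le\frac{(C\varepsilon)^m|S|}{\gamma^2(m!)^2}.$$

Finally, for almost every $(t_1,t_2)$,
$$F(t_1,t_2)=\int\frac{da}{|a|^2}\int_{a\cdot b=t_1+t_2}\varphi_S(a,b,t_1)\,W(a,b)\,db.$$
Let $(t_1,t_2)\to(0,0)$ through such points. Fatou's lemma gives $\int\varphi_S\,dK\le F(0,0)$, which completes the proof. ∎

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $d\ge4$ and $0<p<1$,*
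$$\beta_{\rm sym}(d,p)\ge\frac{c^d\,p^{-(d-2)/2}}{\ln^2(e/p)}.$$

*Proof.* For $p>1/400$, the bound is trivial once $c\le1/20$. Otherwise choose a rational $\varepsilon\in[6\sqrt p,7\sqrt p]$, so that $\varepsilon<1/e$. Let
$$\mathcal F=\{(u(g),v_\varepsilon(g)):g\in\mathsf Q\cap D\}.$$
On $D$ we have $|u|^2\le3$ and $|v_\varepsilon|^2\le11$. By (1), every pair has overlap at least $\varepsilon^2/33>p$. Also by (1), the pairs indexed by $g$ and $g'$ are adjacent in the support graph of $N_{\mathcal F}^{\rm sym}$ exactly when $g^{-1}g'\in\Sigma_2$.

Let $k\le\beta_{\rm sym}(d,p)$ be the chromatic number of this graph. Apply Lemma 3 to the $k$ color classes, with $\mathsf Q\setminus D$ as one further class. The starred color classes lie in $D$ and cover almost all of it. One of them therefore contains a compact set $S$ with $|S|\ge|D|/(2k)$ and $S\Sigma_2\cap S=\emptyset$.

Lemmas 5 and 6 give $|S|/|D|\le(C\varepsilon)^m\ln^2(1/\varepsilon)$, and the theorem follows. ∎

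### 6.3. Channels with No Unassisted Utility

The examples in [1] have zero-error capacity $c_\circ(N)=0$, meaning that any two inputs have a common output. They also have conclusive identification index $\mathrm{ci}_\circ(N)=0$, meaning that every output can come from at least two inputs. Some classical schemes in [1] also let Bob name an input different from the output he receives. Our lower bounds accommodate these features.

**Proposition 2.** *The channels attaining the bounds of Theorems 2 and 3 can be chosen so that:*

*(i) the bound on classical messages holds even if Bob need only identify each input, without error and with positive probability, from some output;*

*(ii) if $d\ge5$, then also $c_\circ(N)=\mathrm{ci}_\circ(N)=0$.*

*Proof.* Take a finite subfamily of the relevant $\mathcal F$ with the same chromatic number $k$. Its vectors have entries in $\mathbb Q(i)$.

(i) Repeat each pair $k$ times, and suppose that fewer than $k$ messages suffice. We may assume that Alice is deterministic, by keeping for each input one message with which it can be identified.

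For each original $x$, two copies $x',x''$ share a message. Every output of $x'$, other than $x'$ itself, is also an output of $x''$. So $x'$ can be identified only from the output $x'$. Consequently, no copy of any $y\neq x$ with $P(x|y)>0$ uses this message. Assigning the message to $x$ properly colors the original support graph with fewer than $k$ colors, a contradiction.

(ii) Add all pairs $(w,w)$ with $w\in\mathbb Z[i]^d\setminus\{0\}$ and entries of modulus at most $R$. This does not affect the argument for (i).

By the pigeonhole principle, $j<d$ linear forms over $\mathbb Z[i]$, with coefficients bounded by $H_1,\dots,H_j$, have a common nonzero solution of size $O_d((H_1\cdots H_j)^{1/(d-j)})$. Thus, for any two pairs in the enlarged family, some nonzero integral $w$ is orthogonal to all their vectors. Its size is $O(1)$, $O(R^{1/(d-3)})$ or $O(R^{2/(d-2)})$, according as zero, one or two of the pairs are new.

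For $d\ge5$ and large $R$, the pair $(w,w)$ belongs to the family. Any two inputs then have a common output, and every output can come from a second input. ∎

## 7. Discussion

*Summary of Results*

Theorems 1–3 give the following limits on the classical assistance that a $d$-dimensional quantum system can replace.

| Channels | Regime | Result |
|---|---|---|
| NFC | $d\ge3$, $0<p<1$ | $\log_2\beta=d\log_2(1+p^{-1/2})+O(\log(d/p))$ |
| SNFC | $d\ge4$, $0<p<1$ | $\log_2\beta_{\rm sym}=\frac{d-2}2\log_2\frac1p+O(d+\log\ln(e/p))$ |
| SNFC | $d\ge2$, $p=1$ | $\beta_{\rm sym}=O(d^32^d)$ |

The last row bounds every example obtainable from an orthogonal representation. The first row exceeds it exponentially in $d$ for every fixed $p<1$. The second does so for every sufficiently small fixed $p$.

*Open Problems*

1. **The exponent for general channels.** Theorems 1 and 2 leave a gap of one factor $1+p^{-1/2}$. For fixed $d$, is the exponent $d-2$, $d-1$, or something between them?
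2. **The base for symmetric channels.** Does $\beta_{\rm sym}(d,p)^{1/d}$ also tend to $1+p^{-1/2}$? Theorem 3 gives this only up to a constant factor.
3. **A qutrit with a symmetric channel.** The quantity $\beta_{\rm sym}(3,p)$ is unbounded as $p\to0$ by [9], and is $O(p^{-1/2}\ln(e/p))$ by Theorem 1. Does it grow polynomially in $1/p$?
4. **Alphabet size.** How many inputs does a channel need in order to approach these bounds?
5. **Shared randomness.** With shared randomness, a classical protocol can also profit from $p<1$. What is the trade-off in that model?

*Concluding Remarks*

In the model studied here, the option of failing on an uncorrupted symbol gives a classical side channel nothing. For a quantum side channel, its value can be quantified: over all NFC channels, it raises the base of the largest possible advantage from at most $2$ to exactly $1+p^{-1/2}$.
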